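# Page Placement and Unsplittable Facility Location with Capacity Blowup 1+ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Page-Placement problem, identical caches in a metric space each hold k pages and serve U users. For every fixed ε > 0 and fixed k, we approximate the optimal latency within a constant factor, using no extra memory and at most ⌈(1+ε)U⌉ users per cache. For arbitrary k, the factor depends only on ε if caches may hold (1+ε)k pages. This also holds when pages cannot be replicated.

We also obtain a constant approximation for unsplittable facility location with uniform hard capacities, exceeding them by a factor of 1+ε. The published guarantees were O(log n) at blowup 1+ε and a constant at blowup 4/3. The results rest on a rounding theorem for integer programs of fixed dimension whose right-hand side is scattered over a metric space. The constants are very large.

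## 1 Introduction

A cache can run out of memory for pages, and it can run out of capacity to serve users. Meyerson, Munagala and Plotkin [18] asked how to place pages near their users under both limits. Their algorithm comes within a constant of the optimal latency but exceeds both limits by a logarithmic factor. They left open how small this blowup can be. We show that any fixed blowup above 1 suffices, up to rounding the number of users.

Throughout, distances form a metric and all caches have the same capacities. Instances are feasible, and we compare against the optimum with no blowup. All algorithms run in polynomial time for fixed values of the parameters on which their ratios depend.

First, we consider **Page-Placement**. For fixed ε and k, we obtain a constant approximation with at most k pages and ⌈(1+ε)U⌉ users per cache (Theorem 2). Large caches are easy once a few extra pages are allowed. Together these cases give, for all k, a ratio depending only on ε with at most (1+ε)k pages per cache (Theorem 3). Some blowup is necessary, since feasibility is NP-hard for k = 3.

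Second, we forbid replication. Here [18] obtains optimal latency with blowup 4 in both capacities. We obtain a constant approximation with blowup 1+ε in both (Theorem 4).

Third, we consider **Unsplittable-Location**, where servers must be bought and each client is sent to a single server. Bateni and Hajiaghayi [2] studied this problem for content distribution and gave an O(log n) approximation at blowup 1+ε. Whether a constant is possible was left open in [3]. We show that it is (Theorem 5).

The difficulty is that a nearly full cache cannot absorb one more large page. Each neighborhood therefore contains a bin packing problem, which may fail for reasons of divisibility that the natural linear program does not detect. Splitting a page can repair the failure, but this takes memory that must be freed elsewhere.

We isolate this difficulty in a general problem called **Metric-Packing**. The obstructions to an integer program of fixed dimension are finitely many functions, each a linear function plus a periodic one. We handle the linear parts by transportation and the periodic parts by growing forests. A single minimum cost flow then allocates memory for all of them at once.

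### 1.1 Previous Work

Guha and Munagala [14] reduced both blowups in Page-Placement to constants. Without user capacities, Baev, Rajaraman and Swamy [1] gave a 10-approximation with exact memory, and Etesami [11] recently reported 1+2e. Without distances, approximation schemes are known for the corresponding class-constrained scheduling problems [15].

For capacitated k-median with splittable demand, constant ratios at blowup 1+ε appear in [5, 10, 9]. For unsplittable facility location, Behsaz, Salavatipour and Svitkina [3] obtained constant ratios at blowups 3/2 and 4/3. They also reduced the problem to large clients, a reduction we reuse.

We rely on Blair and Jeroslow's description of value functions [4], the proximity theorem of Cook et al. [8], and the moats of Goemans and Williamson [12]. Using a rounding procedure as a separation oracle goes back to [6]. Grouping clusters along a spanning tree to recover fractional capacity follows [16, 10]. We also use filtering [17], pairing of clusters [7], and assignment rounding [20].

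### 1.2 Organization of the Paper

Section 2 solves Metric-Packing. Section 3 applies it to Page-Placement, with and without replication, and Section 4 treats Unsplittable-Location. Extensions and open problems follow. Appendix A proves the routine tools.

## 2 The Metric-Packing Problem

Fix an integer matrix A and a nonnegative integer vector σ with one entry per column. Rows are *item types* and columns are *operations*. An operation consumes the items in its column, with negative entries denoting items produced. Operation j also consumes σ_j *slots*. Constants in this section depend only on A and σ.

We are given a finite metric (V,d), in which points may coincide, and a vector b_v of items at each point. There may also be *optional* items, each with a location and a price. A *plan* buys some optional items and performs a nonnegative integer vector y_v of operations at each point v. Every item held, bought or produced must be consumed. The cost of the plan is the price paid plus the minimum total distance over which items must be shipped.

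Slots come from a directed network containing V. It has nonnegative arc costs, integer or infinite capacities, integer demands, and finite integer supplies that need not be exhausted. Any two points of V are joined by uncapacitated arcs whose cost is their distance. Let N(s) be the cheapest way to meet the network's demands and also deliver s_v slots to each v. We minimize the cost of the plan plus N(σy).

For ν ∈ ℝ^V, let D(ν) be the minimum cost of shipping the positive part of ν into its negative part, which need not be filled. By duality,

D(ν) = max { Σ_v λ_v ν_v : λ ≥ 0, λ is 1-Lipschitz }.

Thus D is monotone and subadditive, and it is symmetric on vectors of total zero. We write ν(S) for a sum over S. Finally, Φ(s) denotes the minimum, over plans, of the plan's cost plus D(σy − s).

**Lemma 1.** The following can be done in polynomial time.

(a) Given a vector ν with integer total on a connected graph of length Λ, find an integer vector ν′ with the same total and D(ν − ν′) ≤ 2Λ. If ν ≥ 0, then ν′ ≥ 0.

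(b) Round a fractional assignment of jobs to bins without increasing its cost. Each bin's number of jobs is rounded up or down, and its total size changes by at most the largest job size.

(c) Suppose each *marked* point v has a radius ρ_v and a set N_v ∋ v within distance ρ_v of it. Find disjoint *stars* covering the marked points. Each star consists of N_c, for a marked center c, and further marked points. Every marked member v has d(v,c) ≤ 2ρ_v and ρ_c ≤ 2ρ_v.

*Proof.* See Appendix A.1. ∎

Appendix A.2 removes optional items at a constant loss, so we assume there are none.

### 2.1 Algorithm

Call an integer pair (b,s) *feasible* if Ay = b and σy ≤ s for some integer y ≥ 0. A *Chvátal function* is built from rational linear forms by nonnegative rational combinations and ceilings. Blair and Jeroslow [4] prove two facts:

- The system Ay = b has a nonnegative integer solution exactly when finitely many Chvátal functions of b are nonpositive.
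- On such b, the minimum of σy is a maximum of finitely many Chvátal functions.

Hence there is a fixed finite family of pairs (f,κ), with f a Chvátal function and κ ∈ {0,1}, such that

(b,s) is feasible ⇔ f(b) ≤ κs for all (f,κ).

Taking ceilings makes each f integer-valued. Describe the cone 𝒦 = {(Ay,s) : y ≥ 0 real, s ≥ σy} by finitely many rational inequalities ℓ(b) ≤ κs. Add the pairs (⌈ℓ⌉,κ) to the family.

Deleting the ceilings from f leaves a linear function ℓ. We call ψ = f − ℓ the *waste*. It is nonnegative and subadditive, and ψ(0) = 0.

Choose q so that the linear part of every subexpression is integral on q times any integer vector. On integer vectors, ψ then has period q in each coordinate, and its values are multiples of 1/q. Let β ≥ 1 bound these values, and put η = 1/(2q). The zeros of ψ form a subgroup, so ψ is well defined on the finite quotient group Γ. We abbreviate ψ(b(S)) to ψ(S).

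Our main procedure receives a budget B and a fractional slot vector s̄ ≥ 0 with N(s̄) finite. For each (f,κ), consider the following system. Its nonnegative variables are x on pairs of points and ω on points, and ∂S denotes the pairs leaving S.

(1) Σ_e d(e) x_e ≤ B,

(2) D(ℓ(b) + ω − κs) ≤ C₀B,

(3) ω(S) + β x(∂S) ≥ ψ(S) for all S ⊆ V.

Here C₀ is a large constant. The procedure has three steps.

1. For each (f,κ), run the ellipsoid method on (1)–(3) with s = s̄. At each query satisfying (1) and (2), apply Lemmas 3 and 4. They either find a violated constraint or build a structure for f. Stop when they build one.
2. Find an integer slot vector that suits all these structures (Lemma 5).
3. Turn that vector into a plan (Lemma 6).

### 2.2 Analysis

**Lemma 2.** If Φ(s) ≤ B, then (1)–(3) is feasible.

*Proof.* Take a plan attaining Φ(s). Let x count its item shipments, and set ω_v = ψ(Ay_v). Then (1) holds. For (2), write

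ℓ(b) + ω − κs = ℓ(b − Ay) + [f(Ay) − κσy] + κ(σy − s).

The middle term is nonpositive at every point, and the other terms have D = O(B).

For (3), suppose first that b(S) = Ay(S). Subadditivity then gives ψ(S) ≤ ω(S). Otherwise an item crosses ∂S, and x(∂S) ≥ 1. ∎

We first connect all the waste to places where ω is substantial.

**Lemma 3.** Given x and ω satisfying (1), we can find either a violation of (3) or the following:

- a spanning forest F of length O(B);
- a set R of roots, such that each component of F has exactly one root, or has no root and zero waste;
- a vector ω′ ≥ 0 with the same total as ω, such that D(ω′ − ω) = O(B) and ω′_r ≥ η for all r ∈ R.

*Proof.* Start from singletons. A component S is *rich* if ω(S) ≥ η. It is *active* if it is not rich and ψ(S) > 0. As in [12], raise a dual variable on every active component at unit rate. Add an edge leaving an active component when the duals of the sets it crosses sum to its length.

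Test (3) on each active component. If it holds, then x(∂S) ≥ η/β. So the total dual Y is at most βB/η, and V is never active.

Call a minimal rich component a *core*. Rich components never merge with each other, so each final tree contains at most one core. Choose a root in each core and move the core's ω to it.

A nonsingleton core has mass below 2η. A tree path inside a core crosses each earlier component's boundary at most twice. The diameters of the cores therefore sum to at most 2Y, which bounds D(ω′ − ω).

Now repeatedly delete an edge that cuts off a part with no root and zero waste. Call the result F. Rootless components continue to have zero waste.

At any moment of the growth, contract the current components in F. An inactive component without a root cannot be a leaf. If it were, it would consist of one side of its edge together with whole rootless components of F. That side would have zero waste, and the edge would have been deleted.

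Each contracted tree thus has at most one inactive leaf, so the active components have average degree at most two. Integrating over time, F has length at most 2Y. ∎

For J ⊆ R, let f[J] and ψ[J] be the values on the union of the components rooted in J. Let ψ_R be the vector with ψ[{r}] at each root r and zero elsewhere.

Given a laminar family on R containing the singletons, define the *gain* of a nonsingleton member by

γ_J = Σ_{children J′} f[J′] − f[J] = Σ_{children J′} ψ[J′] − ψ[J].

This is a nonnegative integer. Singletons have gain zero. We regard γ_J as a supply located at a root of J and priced at diam(J) per unit.

**Lemma 4.** We can find either a violation of (3) or a laminar family of sets of O(1) roots with the following property. There are amounts 0 ≤ u_J ≤ γ_J such that

Σ_J u_J diam(J) + D(ψ_R − u − ω′) = O(B).

*Proof.* Let x′ be the sum of x, the indicator of F, and the shipment from ω to ω′. Its total length is O(B). Any S satisfying (3) has

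(4) ψ[S ∩ R] ≤ ω′(S) + β x′(∂S).

Indeed, either an edge of F leaves S, or S is a union of components and ψ[S ∩ R] = ψ(S).

*Small sets.* Put K = ⌈β|Γ|/η⌉ ≥ 2. Run Kruskal's algorithm on R, joining two sets at time ρ when their distance is 2ρ. A set is *small* if it has fewer than K roots. All small sets enter our family. Let L_J = d(J, R∖J), and for ρ ≤ L_J/2 define

Z_J(ρ) = J ∪ {v : d(v,J) < ρ}.

These neighborhoods are disjoint for disjoint sets J. There are polynomially many of them, and we test (3) on all.

Regard ψ_R as demand. While J is a current small set, serve its demand as soon as possible, using ω′ in Z_J(ρ) and the gains of sets inside J. By (4), the amount still waiting is

max(0, ψ[J] − ω′(Z_J(ρ))) ≤ β x′(∂Z_J(ρ)).

A pair e crosses Z_J(ρ) for a time at most d(e). Each endpoint belongs to the neighborhoods of at most K small sets. Hence the total waiting time is O(B). A unit served at time ρ pays O(ρ) in distance and price, so this service costs O(B).

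If |R| < K, testing S = V shows that all demand is served. Otherwise *freeze* each maximal small set J at time L_J/2. Its remaining demand has waited that long, so it suffices to serve this demand at O(L_J) per unit.

*Frozen sets.* Represent each frozen set by one of its roots. Edges of length at most L_J connect J to a set of at least K roots. So the frozen sets represented within ρ_J = 2KL_J of J contain at least K roots. Let N_J consist of these sets, and apply Lemma 1(c).

Scan each star by distance from its center c, so that N_c comes first, and keep a list of pending sets. Whenever a nonempty sublist sums to zero in Γ, remove it and add its union to our family. Any |Γ| elements of Γ contain such a sublist. Thus each union has O(1) roots, and the pending sets always have total waste at most β|Γ|.

Consider a prefix of the scan that contains N_c. For J ∈ N_c, remaining demand minus unused supply is at most ψ[J] − η|J|. Any other J has remaining demand at most ψ[J]. The prefix's demand, less the unused supply of N_c, is therefore at most

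Σ_{J in prefix} ψ[J] − ηK ≤ Σ_{J in prefix} ψ[J] − β|Γ|.

The gains of the unions formed so far are at least this large. So each J can be served from the shortest prefix containing J and N_c.

That prefix is represented within 2ρ_J of c and has at least two members. Each member J′ thus has L_{J′} = O(ρ_J), and all distances and prices involved are O(L_J). ∎

The gains are integers, so a flow can choose among them without losing a slot. Put B′ = B + N(s̄).

**Lemma 5.** If Step 1 succeeds for every (f,κ), we can find an integer s ≥ 0 with N(s) = O(B′), and a graph H on V of length O(B′). For every (f,κ):

(i) each component Q of H has f(b(Q)) ≤ κs(Q);

(ii) D(ℓ(b) − κs) = O(B′), even if shipments must stay inside components of H.

*Proof.* Fix f. On each component of F, the total of ℓ(b) + ψ_R is the value of f on that component, an integer. Use Lemma 1(a) to round this vector to an integer vector t. By (2), Lemmas 3 and 4, and subadditivity,

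(5) Σ_J u_J diam(J) + D(t − u − κs̄) = O(B).

For κ = 0, minimizing this over u is a minimum cost flow problem, so u can be made integral.

Number the functions with κ = 1 from 1 to m. We seek vectors s = s⁰ ≥ 0, s¹, …, sᵐ with equal totals, and amounts 0 ≤ uʲ ≤ γʲ, such that sʲ ≥ tʲ − uʲ. We minimize

N(s) + Σ_j [ D(sʲ − sʲ⁻¹) + Σ_J uʲ_J diam(J) ].

This is also a minimum cost flow problem. After leaving the slot network, flow passes through m copies of V and then enters a sink. Movement within a copy costs d. Copy j has net inflow sʲ⁻¹ and net outflow sʲ. The outflow at v uses an arc with lower bound tʲ_v, which may be negative. Each gain at v is an opposite arc, with capacity γʲ_J and cost diam(J).

All bounds are integers. By (5), there is a fractional solution of cost O(B′): obtain each sʲ by moving s̄ to cover tʲ − uʲ. An integer optimum therefore satisfies (5) for all f, with s and B′ in place of s̄ and B.

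For every f, put three things into H:

- the forest F;
- a tree on the roots of each J with u_J ≥ 1;
- the support of an optimal integer shipment for t − u − κs.

Their total length is O(B′).

Every component Q now has κs(Q) ≥ t(Q) − u(Q). The gains inside a maximal used set J total Σ_{r∈J} f[{r}] − f[J]. Subadditivity of f gives (i).

For (ii), write

ℓ(b) − κs = (ℓ(b) + ψ_R − t) + (t − u − κs) + (u − ψ_R).

The first two terms have already been shipped inside components. Within a maximal used J, the total of u is at most that of ψ_R, which is O(1). So the third term costs O(diam(J)) there. ∎

**Lemma 6.** From s and H we can find a plan whose cost plus N(σy) is O(B′).

*Proof.* Work in one component Q, and first allow fractional operations. Minimize the cost of shipping (b,s), coordinate by coordinate, to vectors that lie in 𝒦 at every point.

The dual maximizes Σ_v φ_v·(b_v,s_v). Here φ has 1-Lipschitz coordinates and takes values in the polar of 𝒦. This polar is generated by the vectors a = (ℓ,−κ) describing 𝒦.

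Write a vector φ of the polar as Σ_a c_a(φ)a, choosing c ≥ 0 of least Euclidean norm. The solution of this strictly convex quadratic program is continuous and piecewise linear in φ. Its domain is convex, so it is O(1)-Lipschitz. Each c_a(φ_v) is therefore a nonnegative O(1)-Lipschitz function of v. By the dual formula for D and Lemma 5(ii), the fractional optima sum to O(B′) over all components.

Let y be the fractional solution. Its total y(Q) solves Ay = b(Q), σy ≤ s(Q), y ≥ 0. By Lemma 5(i), this system has an integer solution. The proximity theorem [8] says that one then lies within a distance of y(Q) that depends only on A and σ. We find it by enumeration.

Add or remove O(1) operations to reach that total, at cost O(diam(Q)). Then round each coordinate of y by Lemma 1(a), at a cost proportional to the length of H in Q.

The result is a plan whose cost plus D(σy − s) is O(B′). Finally, N(σy) ≤ N(s) + D(σy − s). ∎

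**Theorem 1.** Fix A and σ. Given B and s̄, we can find in polynomial time either

- a plan whose cost plus N(σy) is O(B + N(s̄)), or
- a linear inequality violated by s̄ and satisfied by every s with Φ(s) ≤ B.

Consequently, Metric-Packing has a constant approximation.

*Proof.* If Step 1 succeeds, apply Lemmas 5 and 6. Otherwise the ellipsoid method produces polynomially many constraints (3) that are inconsistent with (1) and (2) at s̄. Express (2) using shipment variables. Farkas' lemma gives an inequality in s, which is valid by Lemma 2.

For the last claim, try B = 0 and then geometrically increasing budgets. Run the ellipsoid method [13] on the convex hull of the slot vectors of solutions of value at most B. Separate directly if s̄ has a negative entry or N(s̄) > B, and otherwise use the procedure. When the hull is nonempty, the method cannot conclude that it is empty, so some call returns a plan. ∎

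## 3 The Page-Placement Problem

Each user u requests a page p_u. We must store at most k pages at each cache and send each user to a cache holding that user's page. A cache serves at most U users, and we minimize the sum of distances.

Feasibility is NP-hard for k = 3. With 3m requested pages and m caches, every page has exactly one copy, and the problem contains 3-Partition.

We give each user weight 1/U, so that caches have capacity 1. Assume 1/ε is an integer and at least 4. We prove load bounds of 1 + O(ε) with an absolute constant, and rescale ε afterwards. In Sections 3.1 and 3.2, k is fixed, and all other constants may depend on ε and k. Put

δ = ε/k, μ = ε²δ, M = 1/μ, L = M/ε.

A load of μ is an *atom*, so a cache holds M atoms.

### 3.1 Algorithm

Let G_i(u) indicate that u uses cache i, and let I_i(p) indicate that i stores p. Search for a budget B as before. Run the ellipsoid method on the convex hull of feasible integer solutions z = (G,I) of cost at most B. At a query z̄ = (Ḡ,Ī), first check nonnegativity, the cost bound, and

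Σ_i G_i(u) = 1, G_i(u) ≤ I_i(p_u), Σ_p I_i(p) ≤ k.

If these hold, proceed as follows. Steps 1–3 treat each page separately.

**Step 1: form clusters.** Let c_u = Σ_i Ḡ_i(u)d(u,i). Scan users by increasing c_u, making u a *seed* unless an earlier seed is within 8c_u. Each seed v starts a cluster. Its *cell* consists of the caches nearest to v, with ties broken arbitrarily.

Let π_uv be the total of Ḡ_i(u) over this cell. The cluster owns a share π_uv of user u. Define

- w_v = Σ_u π_uv/U, the weight of the cluster;
- X_vi(z) = Σ_u π_uv G_i(u)/U, the part of that weight which z sends to cache i;
- e(v,v′) = Σ_u π_uv π_uv′/U, the part which z̄ sends to the cell of v′.

The function e is symmetric, and Σ_v′ e(v,v′) = w_v.

**Step 2: merge.** A cluster is *substantial* if w_v ≥ μ/4. A substantial cluster is *bad* if w_v < δ and e(v,v′), summed over the other substantial clusters, is at least μ/4.

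While bad clusters exist, mark them and apply Lemma 1(c). Here N_v consists of v and its nearest substantial neighbor, and ρ_v is their distance. Merge each star into its center's neighbor, uniting cells and adding shares.

**Step 3: classify.** Let R_v be the distance from v to the nearest other cluster, or ∞ if there is none. Scan the clusters with w_v < δ and R_v < ∞ by increasing R_v. Call v *lonely* if no other unpromoted cluster of weight below δ lies within 4R_v. *Promote* v if it is lonely and w_v ≥ εδ.

Promoted clusters and clusters of weight at least δ are *heavy*. The rest are *light*.

If there are at least two light clusters, let each point to its nearest light neighbor. Sort the clusters pointing to the same neighbor by distance. Link the first to that neighbor, and each later one to its predecessor. Choose a matching of these links greedily by increasing length, and call its edges *pairs*.

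**Step 4: build a Metric-Packing instance.** The points are the caches and the heavy clusters. Each cache holds a *machine* item. A heavy cluster has n_v = ⌊w_v/μ⌋ − 1 atoms. It holds one *job* of size n_v if n_v < L, and n_v *fluid* atoms otherwise.

Job sizes range from 1 to L−1, and item types do not record the page. The operations are:

| Operation | Consumes | Produces |
|---|---|---|
| split | a job of size a+a′ | jobs of sizes a and a′ |
| cast | a fluid atoms | a job of size a |
| merge | jobs of sizes a and a′, and a permit for these sizes | a job of size a+a′ |
| melt | a job of size a, and a permit for this size | a fluid atoms |
| pack | a machine, at most k jobs of total size at most M, and one slot per job | nothing |

Permits are optional items. Run Kruskal's algorithm on the heavy clusters of each page, calling a set *small* if it has fewer than L atoms. The *blocks* are the maximal small sets and the clusters with at least L atoms. We offer two kinds of permit:

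- Each nonsingleton small set offers a merge permit for its two children's sizes, priced at their distance.
- Each small block offers a melt permit for its size, priced at its distance to the nearest other block of the page, if there is one.

A permit is located at any cluster of its set.

**Step 5: build the slot network.** Each cache supplies k slots, and each light cluster v demands one. It may draw from a cache i within R_v, at cost w_v d(v,i). If R_v < ∞, it may instead be *dropped*, by drawing an auxiliary unit at cost w_v R_v. Each pair shares one auxiliary unit, and each unpaired cluster has its own.

**Step 6: round or cut.** Let h_pi(z) be the sum of X_vi(z)/μ over the heavy clusters of page p. Call (p,i) *whole* if Ī_i(p) ≤ h_pi(z̄), and *partial* otherwise. Define the linear function

s_i(z) = Σ_{p: (p,i) whole} I_i(p) + Σ_{p: (p,i) partial} h_pi(z).

Apply Theorem 1 to s(z̄), with budget a sufficiently large multiple of B. If it returns an inequality, substitute s(z) to obtain a cut. If it returns a plan, convert the plan by Lemma 11.

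### 3.2 Analysis

Let E = Σ_{u,v} π_uv d(u,v)/U be the cost of moving users to their clusters. The triangle inequality gives

(6) Σ_{v,v′} e(v,v′)d(v,v′) ≤ 2E and Σ_{v,i} X_vi(z)d(v,i) ≤ E + cost(z).

**Lemma 7.** After Step 2, E = O(B). Under z̄, heavy clusters send load less than μ/4 into the cell of any light cluster.

*Proof.* Initially d(u,v) ≤ 2d(u,i) + 8c_u for i in the cell of v, so E ≤ 10B.

By (6), the radii of the bad clusters in a round sum to at most 8E/μ. Only bad clusters move, each by at most four times its radius. So a round multiplies E by O(1).

Untouched clusters keep their status. Each new cluster contains a bad cluster and another substantial one. The least weight of a bad cluster thus grows by at least μ/4 per round, and there are at most 4δ/μ rounds.

For the second claim, note that heavy clusters are substantial. A light cluster either has weight below μ/4, or is substantial and not bad. ∎

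**Lemma 8.** Suppose at most one member of each pair is dropped. Then every dropped cluster v has an undropped *host* of the same page within 16R_v, such that:

- a heavy host has at most one guest, of at most ε times its weight;
- a light host v′ has at most five guests, and R_v′ ≤ 8R_v for each guest v.

*Proof.* We claim that every lonely v is within 2R_v of a cluster of weight at least δ. If its nearest neighbor is not such a cluster, that neighbor is a previously promoted cluster a. Then R_v = d(v,a) > 4R_a, and the claim follows by induction.

Use this cluster as the host. Two unpromoted lonely clusters cannot share it, since the earlier would lie within 4R_v of the later one, v. The guest has weight below εδ.

If v is not lonely, it had an unpromoted neighbor of weight below δ within 4R_v. The presence of v prevents that neighbor from being promoted later. So the link of v has length at most 8R_v.

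This link meets a pair of no greater length, and an undropped member of that pair serves as host. Each cluster lies on at most three links, so each pair meets at most five. ∎

**Lemma 9.** N(s(z̄)) = O(B).

*Proof.* Give page p the amount Ī_i(p) of the slots of cache i. The vector s(z̄) takes min(Ī_i(p), h_pi(z̄)) of them.

Let v be light, and put e_v = Σ_{v′≠v} e(v,v′). By Lemma 7, at most min(1/4, e_v/μ) slots are taken from its cell.

The center v is a seed. By Markov's inequality, at least 3/4 of a slot lies within 4c_v of it. This ball is in its cell, and its radius is at most R_v. So at least 1/2 of a slot remains there.

Let v take the nearest remaining slots of its cell within R_v, up to one unit, and drop the rest of v. The dropped fraction is at most 1/2, so the pairs are respected. If R_v = ∞, then e_v = 0 and nothing is dropped.

Since X_vi(z̄) ≤ w_v Ī_i(p), the amount v still lacks at radius ρ is at most

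( e_v + Σ_{i: d(v,i)>ρ} X_vi(z̄) ) / w_v + e_v/μ.

Multiply by w_v and integrate up to R_v. The cost is O(e_v R_v) + Σ_i X_vi(z̄)d(v,i), with the first term absent if R_v = ∞. By (6), these costs sum to O(B). ∎

The next lemma shows that the cuts of Step 6 are valid.

**Lemma 10.** Every feasible integer z of cost at most B has Φ(s(z)) = O(B).

*Proof.* Measure X_vi(z) in atoms. For each heavy v, separate the flow to whole copies from the flow to partial copies. Since n_v = ⌊w_v/μ⌋ − 1, we can scale these two flows down to integer totals that sum to n_v.

Now round all these flows together by flow integrality, respecting their totals, their supports, and the capacity M of each cache. By (6), the atoms travel a total distance O(B).

Suppose clusters v and v′ send atoms to the same copy. If they lie in a common small set, buy all merge permits inside the smallest such set. Otherwise buy all permits of their blocks. We buy O(1) permits, each priced at most d(v,v′). An atom shares its cache with fewer than M others, so the total price is O(B).

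Perform these merges and melts. A small set has diameter at most L times the price of its permit, so the shipping costs O(B).

The atoms destined for any one copy now belong to a single job or are all fluid. Use splits and casts to make one job per used copy, and pack these jobs. Each machine receives at most k jobs and M atoms.

A whole copy uses at most I_i(p) slots. A partial copy uses at most one slot per atom. Ship the latter demand back to the clusters along the rounded flow, and out again along the fractional flow. It is then covered by the terms h_pi(z), at cost O(B). ∎

**Lemma 11.** A plan whose cost plus N(σy) is O(B) yields a placement with at most k pages per cache. It also yields a fractional assignment of users with cost O(B) and load 1 + O(ε).

*Proof.* Take integer shipments, which match each consumed item to its origin. Moving an operation a distance λ costs O(λ). So we may move each pack to its machine's cache, and each merge or melt to its permit.

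*Pools.* Mark each block J whose melt permit was bought, say at price λ. Starting from J, add blocks of the same page along edges of length at most λ until there are at least L atoms. This is possible because J is a maximal small set.

The resulting set N_J has O(1) blocks and diameter O(λ). At most one of its blocks is not small, and all its permits cost at most λ. Apply Lemma 1(c) to each page and call the stars *pools*. Each remaining cluster with at least L atoms is a pool by itself.

Place each pool at its nonsmall block if it has one, and otherwise at its center. Every pool contains at least L atoms of one page, and gathering them costs O(B) in total.

*Restoring page identities.* Buy all missing permits inside pools and below bought merge permits. Their price is O(B). Accompany each new merge by the opposite split, and each new melt by the opposite cast, so that the plan stays balanced.

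Taken together, the merges and melts now turn the initial jobs and atoms into *sources*, at shipping cost O(B). A source is either the fluid of one pool, or one job for a maximal merged set (possibly a single cluster) outside the pools. Each source belongs to one page.

By the triangle inequality, the splits, casts and packs form a plan of cost O(B) for these sources. These operations admit no cycle. Tracing the shipments, each packed job is therefore part of one source job or consists of fluid. A shipped job has fewer than L atoms, so atoms travel O(B) in total.

A fluid job may mix several pools. Regard this as a fractional assignment of jobs to pools, with cost equal to size times distance, and apply Lemma 1(b). Each pool loses at most M = εL atoms.

Each source now spreads its users over its jobs in proportion to size. Heavy clusters have w_v ≥ εδ = μ/ε, so w_v ≤ (1+O(ε))μn_v. Hence the heavy load on a cache is 1 + O(ε), and its cost is O(B).

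*Light clusters.* Take an integer optimal slot flow. It drops each light cluster or places it at a cache within R_v. Send each dropped cluster along with its host from Lemma 8.

Guests of heavy hosts increase loads by a factor of at most 1+ε. A guest v of a light host travels O(R_v) to the host's cache. Together with the prices paid for dropping, this bounds the cost by O(B). A light cluster with its guests weighs at most 6δ.

A cache may still have too many pages because the flow imported slots to it. It has at most k heavy jobs, so we can remove the excess by moving light clusters, with their guests, to the exporting caches. This costs at most 6δ times the cost of shipping those slots.

Every cache now has at most k pages, and its light load is at most 6δk = 6ε. ∎

Once the placement is fixed, a minimum cost flow makes the user assignment integral. Lemmas 9–11 and Theorem 1 give the following.

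**Theorem 2.** For fixed ε > 0 and k, Page-Placement has a polynomial-time constant approximation that stores at most k pages and serves at most ⌈(1+ε)U⌉ users at every cache.

### 3.3 Page-Placement with Large Caches

**Theorem 3.** For fixed ε > 0 and arbitrary k, Page-Placement has a polynomial-time approximation whose ratio depends only on ε. It stores at most (1+ε)k pages and serves at most ⌈(1+ε)U⌉ users at every cache.

*Proof.* If k < 2/ε², use Theorem 2. Otherwise ignore user capacities and apply the 10-approximation of [1]. Let Λ_i be the resulting loads. Comparison with the optimum gives D(Λ − 1) ≤ 11·OPT.

There is therefore a shipment τ, of at most this cost, that removes all load above 1+ε and fills no receiving cache beyond 1. Let sender i and receiver j exchange a fraction

θ_ij = τ_ij/(Λ_i − Λ_j)

of their entire original contents. These fractions sum to at most one at every cache. The net load moved is τ_ij, and the gross load moved is at most 3τ_ij/ε.

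Cut the load of each original copy into pieces of size ε and one remainder. After the exchange, each cache fractionally holds at most k remainders and 1/ε + 1 full pieces. Lemma 1(b) gives load at most 1+2ε, and at most k + 1/ε + 1 ≤ (1+ε)k pages. Finish with a minimum cost flow as before. ∎

### 3.4 Page-Placement Without Replication

Now each page must be stored exactly once, both by us and by the optimum.

**Theorem 4.** For fixed ε > 0 and arbitrary k, this problem has a polynomial-time approximation whose ratio depends only on ε, with blowup 1+ε in both capacities.

*Proof.* Let page p have weight w_p. Its *home* is the cache minimizing its latency. Moving each page's users to its home changes the approximation ratio by only a constant factor.

Call p *tiny* if w_p < ε/k. Give every other page the size vector (w_p, 1/k) and the mass m_p = w_p + 1/k, which is at most 2w_p/ε.

Divide the nontiny pages of mass below ε² into 1/ε classes, according to intervals of length ε for w_p/m_p. At each home, group each class into bundles with mass in [ε², 2ε²). Less than ε mass remains there in total, and we store it at home. The bundles and the pages of larger mass are the *objects*.

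The objects can be assigned at cost O(OPT) with both coordinates at most 1+4ε. To see this, distribute each bundle as the optimum distributes the mass of its home and class. Then apply Lemma 1(b) to each class. Rounding adds at most 2ε, and variation within classes adds at most 2ε.

Round the objects' vectors down to multiples of ε³. This leaves O(1) item types. Let an operation consume a machine and objects whose rounded total is at most 1+4ε in each coordinate. It has O(1/ε²) objects, so restoring true sizes adds O(ε). Theorem 1, with no slots, places the objects at cost O(OPT).

Let n_i and n*_i count the nontiny pages at i in our solution and in the optimum. Then D(n − n*) ≤ (k/ε)·O(OPT). The optimum has at most k − n*_i tiny pages at i. They can therefore be moved into our max(0, k − n_i) free slots at additional cost at most (ε/k)D(n − n*) = O(OPT).

A minimum cost flow finds such a placement. It adds at most ε load to a cache. ∎

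## 4 The Unsplittable-Location Problem

Each site may hold one facility of capacity 1, at an opening cost that depends on the site. Each client has a demand of at most 1 and must use a single facility, paying demand times distance. We minimize the sum of opening and service costs.

**Theorem 5.** For fixed ε > 0, Unsplittable-Location has a polynomial-time constant approximation with load at most 1+ε on every facility.

*Proof.* Call a client *large* if its demand is at least ε. Round these demands down to multiples of ε² and make them items. Offer a machine at each site, priced at its opening cost. An operation consumes a machine and large clients of rounded total at most 1.

The optimum gives a plan of cost at most OPT/ε. Theorem 1 therefore assigns the large clients at cost O(OPT), with loads a_i ≤ 1+ε.

We add the small clients as in [3]. Compute a constant approximation to the splittable problem for all clients, respecting capacities [19]. Let a′_i and g_i be its large and small loads. Open the facilities of both solutions. At every open facility,

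g_i − max(0, 1 − a_i) ≤ a_i − a′_i.

Both a and a′ are assignments of the same large clients, so D(a − a′) = O(OPT). The small clients thus fit fractionally into the remaining capacity at cost O(OPT). Lemma 1(b) makes their assignment unsplittable, with load at most 1+2ε. Rescale ε. ∎

## 5 Extensions

Theorem 2 allows different memories k_i ≤ k. We use one machine type for each value and let cache i supply k_i slots.

It also allows a bound on the total number of copies. Add that constraint to the linear program and feed the caches from a common supply in the slot network. The bound is then met without violation.

## 6 Open Problems

Our ratio with exact memory depends on k. We have not shown that exact memory, load 1+ε and a ratio independent of k can be achieved together.

The constants come from the Chvátal functions of a large matrix, and we have not estimated them. A ratio polynomial in 1/ε would be of interest. Our proofs also use uniform user capacities to keep the number of item types bounded, and they do not cover arbitrary capacities.

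## A Proofs for Section 2

### A.1 Lemma 1

(a) Order the points along a tour of a spanning tree, and round every prefix sum down. Less than one unit moves between consecutive points. If ν ≥ 0, the rounded prefix sums are nondecreasing, so ν′ ≥ 0.

(b) This is a two-sided form of the rounding in [20]. At each bin, order the jobs by decreasing size. Feed their assignment arcs into a path whose arcs carry the prefix sums. Bound each path arc by the floor and ceiling of its current flow, and take an integer optimum. Each prefix sum changes by less than one, and summation by parts bounds the change in size.

(c) Scan the marked points by increasing radius. Select v unless a selected point lies within 2ρ_v. Selected points c and c′ have d(c,c′) > 2max(ρ_c,ρ_c′), so their sets N_c are disjoint. Every marked point outside these sets joins a point that blocked it, and the bounds hold for it.

Suppose an unselected marked point v lies in N_c. If c blocked it, then ρ_c ≤ ρ_v. Otherwise some c′ ≠ c blocked it, and

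2ρ_c < d(c,c′) ≤ ρ_c + 2ρ_v.

In both cases d(v,c) ≤ ρ_c ≤ 2ρ_v. ∎

### A.2 Optional Items

For each item type, add a *sealed* type and a *key* type. Add operations that discard either one, and an operation that consumes both and produces the original item.

Replace an optional item at v, of price λ, by a sealed item at v and a key at a new point. Attach this point to v by an edge of length λ. Extend slot vectors by zero on new points. An original plan is simulated at no extra cost, by shipping the keys of the items it buys.

Conversely, suppose a plan uses this key to unseal an item. Sealed items start in V, so the key and the sealed item together travel at least λ. Buy the original item instead and ship it from v to that operation. This costs at most three times their travel.

Finally, move all operations at new points to the points where they are attached. This increases neither shipping costs nor slot costs. ∎
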